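# From Marginals to Laws: Sharp Wasserstein Bounds for Completely Random Measures

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonparametric priors on the real line can be compared through the largest Wasserstein distance between the one-dimensional marginals of their cumulative processes. We determine how much this comparison says about the full laws. If two completely random measures have expected total mass at most one and their marginals are $\varepsilon$-close, a single coupling keeps the cumulative processes within $C/\log(2+1/\varepsilon)$ in mean at every point. The constant is universal and the order cannot be improved. The proof rests on a smoothing inequality for partial sums of independent integrable variables, whose smoothing error does not depend on the number of summands. Both measures must be completely random: we construct a random measure that is not gamma, yet has the same law as a gamma random measure on every Borel set.

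**Key words:** Bayesian nonparametrics, Completely random measures, Smoothing inequality, Strong approximation, Wasserstein distance.

## 1 Introduction

A discrepancy between two Bayesian models is useful to the extent that a small value allows one model to stand in for the other. In nonparametric models the parameter is often a completely random measure (CRM) [12], which is then normalized [19] or integrated to give a hazard rate [9]. Inference depends on the whole law of the random measure, whereas the quantities that one can compute are mostly one-dimensional.

Catalano, Lijoi and Prünster [6] proposed to compare random measures on $\mathbb R$ through the supremum $d_W$ of the Wasserstein distances between the masses of half-lines. Building on [17], they bounded it in terms of Lévy measures, and they evaluated it for gamma CRMs with a common rate or base measure. A version with arbitrary Borel sets is used in [7, 8]. Catalano and Lavenant [5] later introduced a Wasserstein distance between the full laws and bounded it by a transport cost between Lévy intensities. Related couplings of Lévy processes are studied in [11, 16]. These works pass from the Lévy measures to the processes. They leave open whether closeness of the marginals forces closeness of the models, and at which rate.

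We settle this question for CRMs with bounded expected mass, fixed atoms included. The distance $d_W$ controls the full law with modulus $1/\log(1/d_W)$, and this modulus is exact. It is already attained by the mass of a single interval. Thus, in the worst case, recovering the entire law from the marginals costs no more than recovering one increment.

A logarithmic rate for one increment is natural in view of deconvolution theory [4]. The difficulty is to couple many increments without accumulating their errors. To this end we prove a version of Esseen's $L^1$ smoothing inequality [10] for whole paths, in which the smoothing error is paid only once. In particular, two random walks with integrable steps, whose characteristic functions agree near the origin, can be coupled at bounded mean distance at all times. One ingredient is a Gaussian coupling for bounded centered summands with vanishing third moments, whose mean square error is bounded uniformly in time. To our knowledge these results are new.

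Section 2 fixes the notation. Section 3 states the general bounds. Section 4 uses gamma CRMs to show that neither the rate nor the assumption of complete randomness can be improved upon. The proofs are in Section 5.

## 2 Preliminaries

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. For integrable real random variables with distribution functions $F_X,F_Y$, the Wasserstein distance is
$$W(X,Y)=\|F_X-F_Y\|_1=\sup\{\mathbb Ef(X)-\mathbb Ef(Y): f\text{ is 1-Lipschitz}\}.$$
A random measure is completely random if it gives independent masses to disjoint Borel sets. All our random measures have finite expected total mass. The quantity introduced in [6] is
$$d_W(\tilde\mu_1,\tilde\mu_2)=\sup_{x\in\mathbb R}W\big(\tilde\mu_1((-\infty,x]),\tilde\mu_2((-\infty,x])\big).$$
It allows a different coupling for each $x$. To compare laws, we require the same coupling for all $x$.

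**Definition 1.** With the infimum taken over all couplings of the two random measures, set
$$D_W(\tilde\mu_1,\tilde\mu_2)=\inf\ \sup_{x\in\mathbb R}\mathbb E\big|\tilde\mu_1((-\infty,x])-\tilde\mu_2((-\infty,x])\big|.$$
Similarly, for random vectors $\mathbf X,\mathbf Y$ in $\mathbb R^N$, set $D(\mathbf X,\mathbf Y)=\inf\max_{k\le N}\mathbb E|\sum_{i\le k}(X_i-Y_i)|$.

Clearly $d_W\le D_W$. The triangle inequality for $D_W$ follows by gluing couplings. If $D_W=0$, the cumulative processes have the same finite-dimensional distributions. Hence $D_W$ is a distance between laws.

By integration by parts, a coupling that is good for $D_W$ controls the integrals of all functions of bounded variation simultaneously. In particular, let
$$\mathcal W_{\rm BL}(\tilde\mu_1,\tilde\mu_2)=\inf\ \mathbb E\sup\Big\{\int f\,d(\tilde\mu_1-\tilde\mu_2):|f|\le1,\ f\text{ is 1-Lipschitz}\Big\}$$
be the distance of [5]. For random measures on $[0,1]$,
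$$\mathcal W_{\rm BL}\le 2D_W.\tag{1}$$

We write $\hat f(\xi)=\int e^{i\xi x}f(x)\,dx$, and call the support of the distribution $\hat f$ the spectrum of $f$. We fix two objects:

- An even real Schwartz function $K$ with $\hat K=1$ on $[-1,1]$ and $\hat K=0$ outside $[-2,2]$. We put $K_\sigma(x)=K(x/\sigma)/\sigma$.
- A symmetric random variable $Z$ with a Schwartz density, whose characteristic function $\zeta$ vanishes outside $[-1/10,1/10]$. One may take for $\zeta$ the normalized self-convolution of an even bump function.

The letter $G$ denotes a standard normal variable and $\omega$ a fair random sign. The density of $\sigma G$ is $\gamma_\sigma$.

Let $H(X)$ be the relative entropy of a random vector $X$ with respect to the standard Gaussian law. Let $H(X\mid\mathcal G)$ be the expected relative entropy of its conditional law. This is nonnegative, invariant under orthogonal maps and increasing in $\mathcal G$, and it satisfies the chain rule.

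We use three classical results.

**(B)** (Bernstein; see [2].) A bounded function $f$ with spectrum in $[-\Lambda,\Lambda]$ extends to an entire function, with $|f(z)|\le e^{\Lambda|\operatorname{Im}z|}\|f\|_\infty$ and $\|f'\|_\infty\le\Lambda\|f\|_\infty$.

**(T)** (Talagrand [23].) The quantile coupling of a real random variable $X$ with $G$ satisfies $\mathbb E(X-G)^2\le2H(X)$.

**(LL)** (Lasry and Lions [15].) A bounded 1-Lipschitz function on a Hilbert space is within uniform distance $1$ of a 1-Lipschitz function with 1-Lipschitz gradient.

## 3 Wasserstein Bounds for Laws of Completely Random Measures

Our main result reverses the inequality $d_W\le D_W$. It needs no assumption on the Lévy intensities, the fixed atoms or the deterministic components beyond a bound on the mean.

**Theorem 1.** *Let $\tilde\mu_1,\tilde\mu_2$ be CRMs on $\mathbb R$ with $\mathbb E\tilde\mu_i(\mathbb R)\le m$. Then*
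$$D_W(\tilde\mu_1,\tilde\mu_2)\le\frac{Cm}{\log\big(2+m/d_W(\tilde\mu_1,\tilde\mu_2)\big)},$$
*where the right-hand side is zero if $d_W=0$. For CRMs on $[0,1]$ the same bound holds for $\mathcal W_{\rm BL}$.*

The proof cuts the line into about $\log(m/d_W)$ cells. The marginals determine the law of the mass of each cell only at resolution $\sigma\approx m/\log(m/d_W)$, which is already the total error allowed. The next theorem shows that these errors need not add up.

**Theorem 2.** *Let each of $\mathbf X=(X_1,\dots,X_N)$ and $\mathbf Y=(Y_1,\dots,Y_N)$ have independent integrable real coordinates. For every $\sigma>0$,*
$$D(\mathbf X,\mathbf Y)\le C\Big(\sigma+\sum_{k=1}^N\big\|(F_{X_k}-F_{Y_k})*K_\sigma\big\|_1\Big).\tag{2}$$
*In particular, if $X_k$ and $Y_k$ have the same characteristic function on $[-\Lambda,\Lambda]$ for every $k$, then $D(\mathbf X,\mathbf Y)\le C/\Lambda$, whatever $N$ is.*

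*Remark 1.* Since $K$ is the convolution of $\gamma_1$ with a Schwartz function, (2) implies
$$D(\mathbf X,\mathbf Y)\le C\Big(\sigma+\sum_{k=1}^NW(X_k+\sigma G,\,Y_k+\sigma G)\Big).$$
Smoothing each summand separately would give $\sigma\sqrt N$ in place of $\sigma$. The last assertion of the theorem extends to infinite sequences, by weak compactness of the set of couplings.

Theorem 2 also gives a bound in terms of Lévy measures.

**Corollary 1.** *Let $\tilde\mu_1,\tilde\mu_2$ be CRMs with finite mean, no fixed atoms, no deterministic part, and Lévy intensities $\rho_{i,y}(ds)\,\alpha(dy)$. Put $U_{i,y}(s)=\rho_{i,y}((s,\infty))$ for $s>0$ and $U_{i,y}(s)=0$ otherwise. Then*
$$D_W(\tilde\mu_1,\tilde\mu_2)\le C\inf_{\sigma>0}\Big\{\sigma+\int\big\|(U_{1,y}-U_{2,y})*\gamma_\sigma\big\|_1\,\alpha(dy)\Big\}.$$

The unsmoothed norm $\|U_{1,y}-U_{2,y}\|_1$ is the transport cost between Lévy measures that underlies the upper bounds in [5, 6]. The corollary says that discrepancies at scales below $\sigma$ cost $C\sigma$ in total, however many jumps are involved.

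The following strong approximation is used to prove Theorem 2.

**Theorem 3.** *Let $\xi_1,\dots,\xi_N$ be independent, with $|\xi_k|\le1$ and $\mathbb E\xi_k=\mathbb E\xi_k^3=0$. Put $V_k=\sum_{i\le k}\mathbb E\xi_i^2$. There is a coupling with a standard Brownian motion $B$ such that*
$$\max_{k\le N}\mathbb E\big(\xi_1+\dots+\xi_k-B(V_k)\big)^2\le C.$$

*Remark 2.* A bounded error at one prescribed time is due to Rio [21] and Bobkov [3]. The couplings of Komlós, Major and Tusnády [13] and Sakhanenko [22] treat all times and control the maximal error, at the price of a logarithm. Theorem 3 removes the logarithm when the maximum is outside the expectation. We use the dyadic scheme of [13], together with Bobkov's idea of combining smoothing, an entropic central limit theorem and (T). The order in which the dyadic coefficients are revealed is what makes the errors summable.

## 4 Gamma Completely Random Measures

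A gamma CRM $\mathrm{Ga}(b,\alpha)$ has Lévy intensity $s^{-1}e^{-bs}\,ds\,\alpha(dy)$. In both cases evaluated in [6] one has $D_W=d_W$. For a common base measure, rescale one gamma CRM. For a common rate, run one gamma process along the two clocks $\alpha_i((-\infty,x])$. Adding finitely many jumps changes the picture completely.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there are CRMs $\tilde\mu_1,\tilde\mu_2$ on $[0,1]$, without fixed atoms and with expected total mass at most one, such that*
$$d_W(\tilde\mu_1,\tilde\mu_2)\le\varepsilon,\qquad W\big(\tilde\mu_1((\tfrac12,1]),\tilde\mu_2((\tfrac12,1])\big)\ge\frac{c}{\log(2+1/\varepsilon)}.$$
*The same lower bound holds for $D_W$ and $\mathcal W_{\rm BL}$. Each $\tilde\mu_i$ is the sum of the same gamma CRM and an independent compound Poisson CRM.*

Hence the order in Theorem 1 is exact for both distances.

*Remark 3.* The supremum in $D_W$ cannot be moved inside the expectation in Theorem 1. Gamma CRMs with rate one and mutually singular diffuse base probabilities can be arbitrarily close in $d_W$. Under any coupling they share no atom, so their cumulative processes differ somewhere by at least half the largest jump.

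In [6], $d_W$ is described as a distance between laws of random measures. This is correct for CRMs. It fails in general, even if one of the two measures is gamma and all Borel sets are used.

**Proposition 1.** *Let $\tilde\mu$ be a CRM with finite mean and Lévy intensity $\rho(ds)\,\alpha(dy)$, where $\alpha$ is finite, nonzero and diffuse, and the support of $\rho$ has at least two points. There is a random measure $\tilde\mu'$ with a different law such that*
$$(\tilde\mu'(A),\tilde\mu'(\mathbb R))\overset{d}{=}(\tilde\mu(A),\tilde\mu(\mathbb R))\qquad\text{for every Borel set }A.$$
*If $\tilde\mu$ is gamma, then $\tilde\mu'/\tilde\mu'(\mathbb R)$ has the beta marginals of a Dirichlet process on all Borel sets, but is not a Dirichlet process.*

*Remark 4.* The condition on $\rho$ is necessary. With a single jump size, $\tilde\mu$ is a multiple of a Poisson process, which is determined by these marginals by Rényi's theorem [20]. For a non-Poisson process with Poisson counts on intervals, see [18].

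## 5 Proofs

### 5.1 Proof of Theorem 3

Discard the summands with zero variance. Extend the sequence in both directions by independent fair signs, and extend $V_k$ accordingly, with $V_0=0$. Define $S$ by $S(0)=0$ and
$$S(t)-S(s)=\sum_{k:\,s<V_k\le t}\xi_k.$$
The variance of this increment is within $1$ of $t-s$. For $t\in\mathbb Z$ put $\tilde S(t)=S(t)+Z_t$, where the $Z_t$ are independent copies of $Z$, independent of $S$.

**Lemma 1.** *For integers $r<s<t$ and $m=\min(s-r,t-s)$,*
$$H\Big(\frac{\tilde S(t)-\tilde S(s)}{\sqrt{t-s}}\ \Big|\ \tilde S(s)-S(r)\Big)\le\frac{C}{m(1+\log m)^4}.$$

*Proof.* Put $\ell_1=s-r$ and $\ell_2=t-s$. By the chain rule it suffices to bound the relative entropy of the pair
$$\Big(\frac{\tilde S(s)-S(r)}{\sqrt{\ell_1}},\ \frac{\tilde S(t)-\tilde S(s)}{\sqrt{\ell_2}}\Big).$$
Its characteristic function is $\phi_1(u)\phi_2(v)\kappa(u,v)$, where $\phi_1,\phi_2$ belong to the two normalized increments of $S$ and
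$$\kappa(u,v)=\zeta\big(u/\sqrt{\ell_1}-v/\sqrt{\ell_2}\big)\,\zeta\big(v/\sqrt{\ell_2}\big).$$
On the support of $\kappa$ we have $|u|\le\sqrt{\ell_1}/5$ and $|v|\le\sqrt{\ell_2}/5$.

For complex $|z|\le1/4$, the moment assumptions give
$$\big|\log\mathbb Ee^{iz\xi_k}+\tfrac12z^2\,\mathbb E\xi_k^2\big|\le|z|^4\,\mathbb E\xi_k^2.$$
Let $\ell_i\ge400$, let $u$ be real with $|u|\le\sqrt{\ell_i}/5$, and let $|z-u|\le1$. Then
$$\big|\log\phi_i(z)+\tfrac12z^2\big|\le\frac{|z|^2}{2\ell_i}+\frac{(\ell_i+1)|z|^4}{\ell_i^2}\le\frac{|z|^2}8.$$
Exponentiating and using Cauchy's estimates, we get
$$\Big|\frac{d^j}{du^j}\big(\phi_i(u)-e^{-u^2/2}\big)\Big|\le\frac C{\ell_i}e^{-u^2/4},\qquad j\le12,\quad|u|\le\sqrt{\ell_i}/5.$$
This also holds for $\ell_i<400$, since $u$ and the moments of order at most 12 are then bounded.

The derivatives of $\kappa$ of order at most 12 are bounded by $C$. Since $\zeta(0)=1$ and $\zeta'(0)=0$, the function $\kappa-1$ and its derivatives of order at most 12 are also bounded by $C(1+u^2+v^2)/m$.

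Let $f$ be the density of the pair and $\gamma$ the standard Gaussian density on $\mathbb R^2$. By these estimates,
$$\hat f-\hat\gamma=\kappa\,(\phi_1\phi_2-\hat\gamma)+(\kappa-1)\hat\gamma$$
and its derivatives of order at most 12 have $L^1$ norm at most $C/m$. Hence
$$|f(x)-\gamma(x)|\le Cm^{-1}(1+|x|)^{-12}.$$

The relative entropy is the integral of $f\log(f/\gamma)-f+\gamma$. On $\{|x|^2\le\log m\}$ the integrand is at most $(f-\gamma)^2/\gamma$, which contributes at most $Cm^{-3/2}$. Elsewhere it is at most
$$|f-\gamma|\big(1+\log_+(f/\gamma)\big)\le C|f-\gamma|(1+|x|^2),$$
because $f\le C$. This contributes at most $Cm^{-1}(1+\log m)^{-4}$. ∎

Fix a power of two $T>V_N$, with $T\ge2$. For an integer $t\ge1$ let $\ell(t)$ be the largest power of two dividing $t$. Put
$$c_T=\frac{\tilde S(T)-\tilde S(0)}{\sqrt T},\qquad c_t=\frac{2\tilde S(t)-\tilde S(t-\ell(t))-\tilde S(t+\ell(t))}{\sqrt{2\ell(t)}}\quad(0<t<T).$$
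For integers $0\le s\le T$ we have the Schauder expansion
$$\tilde S(s)-\tilde S(0)=c_T\frac s{\sqrt T}+\sum_{0<t<T}c_t\sqrt{\frac{\ell(t)}2}\Big(1-\frac{|s-t|}{\ell(t)}\Big)_+.\tag{3}$$
With independent standard normal coefficients, the right-hand side is Brownian motion at integer times.

Order $\{1,\dots,T\}$ by increasing values of $t-4\ell(t)$, breaking ties arbitrarily, and write $\prec$ for this order. The point $T$ comes first. For $t<T$, each of $t\pm\ell(t)$ either equals $0$ or precedes $t$. Therefore the coefficients $c_s$, $s\prec t$, depend only on the differences of $\tilde S$ over $\{0\}\cup\{s:s\prec t\}$. We claim that
$$H(c_t\mid c_s,\ s\prec t)\le\frac C{\ell(t)(1+\log\ell(t))^4}.\tag{4}$$

For $t=T$ this follows from Lemma 1 at the points $-T,0,T$. Let $t<T$ and $\ell=\ell(t)$. A predecessor $s$ with $\ell(s)<\ell$ satisfies $s\le t-2\ell$. Hence $t-\ell$ is the only point of $\{0\}\cup\{s:s\prec t\}$ in $(t-2\ell,t)$.

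Put $t_{-1}=t-2\ell$, $t_0=t-\ell$ and $t_1=t$. Let $t_2<\dots<t_r$ be the predecessors larger than $t$. By the definition of the order,
$$\ell(t_i)\ge\ell+(t_i-t)/4\qquad(i\ge1).$$
In particular $t_2=t+\ell$. Moreover,
$$t_{i+1}-t_i\ge\min\big(\ell(t_i),\ell(t_{i+1})\big)\ge\ell+(t_i-t)/4.$$
By induction,
$$t_{i+1}-t_i\ge(5/4)^{i-1}\ell\qquad(1\le i<r).\tag{5}$$

Let $\mathcal F_s$ be generated by $S(s')-S(s)$ and $Z_{s'}$ for integers $s'\le s$. Put
$$\mathcal G_i=\mathcal F_{t_{i-1}}\vee\sigma\big(\tilde S(t_i)-S(t_{i-1})\big),\qquad\Delta_i=\frac{\tilde S(t_i)-\tilde S(t_{i-1})}{\sqrt{t_i-t_{i-1}}}.$$
The $\mathcal G_i$ increase, and $\Delta_i$ is $\mathcal G_i$-measurable. We have $c_t=(\Delta_1-\Delta_2)/\sqrt2$, while all earlier coefficients are determined by $\mathcal G_0$ and $\Delta_1+\Delta_2,\Delta_3,\dots,\Delta_r$. The properties of $H$ give
$$H(c_t\mid c_s,\ s\prec t)\le H(\Delta_1,\dots,\Delta_r\mid\mathcal G_0)\le\sum_{i=1}^rH(\Delta_i\mid\mathcal G_{i-1}).$$
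The pair $(\Delta_i,\tilde S(t_{i-1})-S(t_{i-2}))$ is independent of $\mathcal F_{t_{i-2}}$. So Lemma 1, at the points $t_{i-2},t_{i-1},t_i$, bounds the $i$th term. Summing with the help of (5) proves (4).

Let $G_t$ be the Gaussian quantile transform of $c_t$ under its conditional law given the earlier coefficients. That law is continuous by (4), so the $G_t$ are independent standard normal variables. By (T), $\mathbb E(c_t-G_t)^2$ is at most twice the right-hand side of (4).

Define $B$ at the integers by (3), with $G_t$ in place of $c_t$, and interpolate by independent Brownian bridges. For each $s$, at most one $t$ with $\ell(t)=2^j$ contributes to (3). Hence
$$\|\tilde S(s)-\tilde S(0)-B(s)\|_{L^2}\le C\sum_{j\ge0}(1+j)^{-2}\le C.$$
Removing $Z_s-Z_0$, and passing from $s=\lfloor V_k\rfloor$ to $V_k$, adds a bounded error in $L^2$. ∎

### 5.2 Proof of Theorem 2

By scaling, take $\sigma=1$. We will add a noise that erases the high frequencies of every summand at once. This noise is not small, but the walks can absorb it, because two laws can differ only at high frequencies if both contain randomness at a bounded scale. We first make this last statement precise.

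Let $X,Y$ be integrable with laws $p,q$, and put $\delta=\|(F_X-F_Y)*K\|_1$. The signed measure $\tau=(p-q)-(p-q)*K$ has a finite first moment, and $\hat\tau=0$ on $[-1,1]$. Thus $\tau*K_2=0$. The function
$$J(x)=\mathbb 1_{[0,\infty)}(x)-\int_{-\infty}^xK_2(y)\,dy$$
decays rapidly, and its derivative is the Dirac mass at zero minus $K_2$. Set $u=\tau*J*J$ and $U=u*J$. These functions are integrable, and
$$u''=\tau,\qquad U'=u,\qquad\|U\|_1\le C\|u\|_1,\qquad\hat u=0\text{ on }[-1,1].$$
If $g'$ is bounded and Lipschitz, integration by parts gives $\int g\,d\tau=\int g''u$. Therefore
$$\Big|\mathbb Eg(X)-\mathbb Eg(Y)-\int g''u\Big|\le\delta\|g'\|_\infty.\tag{6}$$

Extracting a Bernoulli component from a random variable is a classical device; see [1]. We need one whose variance dominates $\|u\|_1$.

**Lemma 2.** *There is an absolute constant $R\ge1$ such that $X\overset d=M+R\beta\omega$, where $0\le\beta\le1$, the sign $\omega$ is independent of $(M,\beta)$, and*
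$$\|u\|_1\le C(\mathbb E\beta^2+\delta).$$
*The same holds for $Y$.*

*Proof.* Let $r\ge1$. For $i\in\mathbb Z$ put $I_i=[ir,(i+1)r)$ and $I_i^*=[(i-1)r,(i+2)r)$. Choose smooth $0\le\chi_i\le1$, supported in $I_i^*$ and equal to $1$ on $I_i$, with $|\chi_i^{(j)}|\le Cr^{-j}$ for $j\le3$. Let $x_i=\mathbb E(X\mid X\in I_i^*)$, or any point of $I_i^*$ if that event is null.

Define $f_i$ by
$$f_i(x_i)=f_i'(x_i)=0,\qquad f_i''=1+\operatorname{sign}(u)\mathbb 1_{I_i}.$$
Then $0\le f_i(x)\le(x-x_i)^2$. The function $g=\sum_if_i\chi_i$ is nonnegative, satisfies $\|g'\|_\infty\le Cr$, and has
$$g''=\operatorname{sign}(u)+h,\qquad h=\sum_i(\chi_i+2f_i'\chi_i'+f_i\chi_i'').$$
The function $h$ is bounded and $(C/r)$-Lipschitz, so $|\int hu|=|\int h'U|\le(C/r)\|u\|_1$. Since $\mathbb Eg(Y)\ge0$, (6) yields
$$\|u\|_1\le\sum_i\mathbb E\big[(X-x_i)^2\mathbb 1_{I_i^*}(X)\big]+Cr\delta+(C/r)\|u\|_1.$$
Fix the absolute constant $r$ so large that the last term can be absorbed.

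Each residue class of $i$ modulo 3 gives a partition of $\mathbb R$ into intervals $I_i^*$. For one of the three partitions, the expected conditional variance of $X$ given its cell is at least a third of the sum. Let $X',X''$ be conditionally independent copies of $X$ given that cell. Take
$$R=3r/2,\qquad M=(X'+X'')/2,\qquad R\beta=|X'-X''|/2.$$
Then $M+R\beta\omega$ has the law of $X$, and $2R^2\mathbb E\beta^2$ is the expected conditional variance. Exchanging $X$ and $Y$ only changes the sign of $u$. ∎

Apply the lemma to each pair $(X_k,Y_k)$, independently in $k$, and write $u_k,\delta_k$ for the corresponding $u,\delta$. One can decrease $\mathbb E\beta^2$ to any smaller value by tossing an independent coin and, on heads, moving the Bernoulli term into $M$. We may therefore assume that $\mathbb E\beta^2$ has the same value $\eta_k\in[0,1]$ for $X_k$ and $Y_k$, with
$$\|u_k\|_1\le C(\eta_k+\delta_k).\tag{7}$$

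**Step 1: smooth test functions.** Let $a_k\in\mathbb R^N$ have coordinates $a_k(i)=\mathbb 1_{\{i\ge k\}}$. The vectors of partial sums are $\mathbf S=\sum_kX_ka_k$ and $\mathbf T=\sum_kY_ka_k$.

As the coupling varies, $(\mathbb E|S_i-T_i|)_{i\le N}$ ranges over a bounded convex set. The minimax theorem and Cauchy–Schwarz give
$$D(\mathbf X,\mathbf Y)=\sup_w\inf\sum_iw_i\mathbb E|S_i-T_i|\le\sup_w\inf\mathbb E\|\mathbf S-\mathbf T\|_w.$$
Here $w$ ranges over positive probability vectors, and $\|x\|_w^2=\sum_iw_ix_i^2$.

Fix $w$. By Kantorovich duality, (LL) and mollification, it suffices to show that
$$|\mathbb E\Psi(\mathbf S)-\mathbb E\Psi(\mathbf T)|\le C\Big(1+\sum_k\delta_k\Big)\tag{8}$$
for every bounded smooth $\Psi$ whose first and second derivatives have norm at most $1$ with respect to $\|\cdot\|_w$.

**Step 2: the noise.** Put $t_k=\eta_1+\dots+\eta_k$. Choose an integer $L\ge1$ with $2^L>t_N$, and let $I_0=[0,2^L)$. For a half-open dyadic interval $I\subseteq I_0$ of length at least one, define the ramp
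$$A_I(i)=\min\big\{1,\ (t_i-\inf I)_+/|I|\big\}.$$
If $|I|\ge2$, let $I^-,I^+$ be its left and right halves, and put $\varphi_I=(A_{I^-}-A_{I^+})/2$. This vector is supported on $\{i:t_i\in I\}$, and $A_{I^\pm}=A_I\mp\varphi_I$.

Using independent copies of $Z$, independent of everything else, set
$$\Xi=Z_0A_{I_0}+\sum_{j=1}^L\Xi_j,\qquad\Xi_j=j^2\sum_{|I|=2^j}Z_I\varphi_I,\qquad\bar\Psi(x)=\mathbb E\Psi(x+\Xi).$$

The ramp $A$ of a unit interval equals $A_{I_0}+\sum_{j=1}^L\pm\varphi_{I_j}$, where $I_j$ is its ancestor of length $2^j$. Adding $sA$ thus shifts $Z_0$ by $s$ and each $j^2Z_{I_j}$ by $\pm s$. As a function of $s$, the product of the shifted densities has spectrum within distance $\frac1{10}(1+\sum_jj^{-2})<\frac13$ of the origin. Consequently,
$$s\mapsto\bar\Psi(x+sA)\quad\text{has spectrum in }[-\tfrac13,\tfrac13]\text{ for every }x.\tag{9}$$

**Step 3: comparison in the presence of noise.** We replace the summands one at a time. Fix $k$, let $A$ be the ramp of the unit interval containing $t_k$, and put $b_k=a_k-A$. Then $|b_k(i)|\le1$, and $b_k(i)=0$ unless $\lfloor t_i\rfloor=\lfloor t_k\rfloor$. The $\eta_k$ with a given value of $\lfloor t_k\rfloor$ sum to at most $2$. Hence
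$$\|b_k\|_w\le1,\qquad\sum_k\eta_k\|b_k\|_w^2\le2.\tag{10}$$

Define
$$\Gamma(s,t)=\mathbb E\bar\Psi\Big(\sum_{i<k}X_ia_i+\sum_{i>k}Y_ia_i+sA+tb_k\Big),\qquad g(s)=\Gamma(s,s).$$
The $k$th replacement changes the expectation by $\mathbb Eg(X_k)-\mathbb Eg(Y_k)$. Since $|g'|,|g''|\le1$, (6) bounds its absolute value by $\delta_k+|\int g''u_k|$.

Put $\Gamma^\flat(s,t)=\mathbb E\Gamma(s,t+Z)$ and $\Theta=\Gamma-\Gamma^\flat$. By (9), the bounded function $s\mapsto\Gamma^\flat(s,s)$ has spectrum in $[-\frac12,\frac12]$. Its second derivative therefore integrates to zero against $u_k$.

We have $|\partial_t^2\Gamma|\le\|b_k\|_w^2$, and $Z$ is centered with finite variance. Taylor's formula gives
$$|\Theta|+|\partial_t\Theta|+|\partial_t^2\Theta|\le C\|b_k\|_w^2.$$
By (9) and (B), the same bound holds for $\partial_s^2\Theta$ and $\partial_s\partial_t\Theta$. It therefore holds for the second derivative of $s\mapsto\Theta(s,s)$, so that
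$$\Big|\int g''u_k\Big|\le C\|b_k\|_w^2\|u_k\|_1.$$
Summing over $k$ and using (7) and (10), we obtain
$$|\mathbb E\bar\Psi(\mathbf S)-\mathbb E\bar\Psi(\mathbf T)|\le C\Big(1+\sum_k\delta_k\Big).\tag{11}$$

**Step 4: absorbing the noise.** It remains to prove
$$|\mathbb E\bar\Psi(\mathbf S)-\mathbb E\Psi(\mathbf S)|\le C.\tag{12}$$
The same argument applies to $\mathbf T$, and (8) then follows from (11).

Write $X_k=M_k+R\beta_k\omega_k$ and put
$$\mathbf S^\circ=\sum_k(M_k+R\beta_kG_k)a_k,$$
with independent standard normal $G_k$. Theorem 3, applied conditionally on all $(M_k,\beta_k)$, shows that replacing $\mathbf S$ by $\mathbf S^\circ$ changes the expectation of a 1-Lipschitz function by at most $C$. This applies to both $\Psi$ and $\bar\Psi$. The term $Z_0A_{I_0}$ of the noise costs at most $\mathbb E|Z|$. Adding the other levels successively, it suffices to show that every bounded 1-Lipschitz $\Phi$ satisfies
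$$|\mathbb E\Phi(\mathbf S^\circ+\Xi_j)-\mathbb E\Phi(\mathbf S^\circ)|\le Cj^42^{-j/2}.\tag{13}$$

To avoid a boundary case, put $\beta_k=\eta_k=1$ and $a_k=0$ for $k>N$, and extend $t_k$ and $G_k$ accordingly. Let
$$V(I)=\sum_{k:\,t_k\in I}\beta_k^2,\qquad\tilde A_I=\frac1{V(I)}\sum_{k:\,t_k\in I}\beta_k^2a_k\quad\text{if }V(I)>0.$$
Call an interval $I$ of length $2^j$ good if both $V(I^\pm)\ge2^j/4$. Put $\tilde\varphi_I=(\tilde A_{I^-}-\tilde A_{I^+})/2$ if $I$ is good, and $\tilde\varphi_I=0$ otherwise. This vector is bounded by $1$ and supported on $\{i:t_i\in I\}$.

The mean of $V(I^\pm)$ is within $1$ of $2^{j-1}$. If $t_i\in I^\pm$, the mean of the numerator of $\tilde A_{I^\pm}(i)$ is within $1$ of $t_i-\inf I^\pm$. All these sums have variance at most $2^j$, because $\operatorname{Var}(\beta_k^2)\le\eta_k$. It follows that $I$ fails to be good with probability at most $C2^{-j}$, and that
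$$\mathbb E\big(\varphi_I(i)-\tilde\varphi_I(i)\big)^2\le C2^{-j}.$$
Intervals of the same length give disjoint supports. Hence $\tilde\Xi_j=j^2\sum_{|I|=2^j}Z_I\tilde\varphi_I$ satisfies
$$\mathbb E\|\Xi_j-\tilde\Xi_j\|_w\le Cj^22^{-j/2}.\tag{14}$$

Now condition on all $(M_k,\beta_k)$. For good $I$ we have $\tilde\varphi_I=\sum_k\beta_kv_I(k)a_k$, where $v_I(k)=\mp\beta_k/(2V(I^\pm))$ for $t_k\in I^\pm$, and $v_I(k)=0$ otherwise. The vectors $v_I$ have disjoint supports and Euclidean norms $|v_I|^2\le2^{1-j}$. Projecting $(G_k)$ on them, we can write
$$\mathbf S^\circ=\mathbf S'+\sum_{I\text{ good}}s_IG_I\tilde\varphi_I,\qquad s_I=\frac R{|v_I|}\ge2^{(j-1)/2},$$
where the $G_I$ are independent standard normal variables, independent of $\mathbf S'$. Adding $\tilde\Xi_j$ replaces $s_IG_I$ by $s_IG_I+j^2Z_I$.

The likelihood ratio of $G+a\omega$ with respect to $G$ has second moment $\cosh(a^2)$. So $H(G+a\omega)\le\log\cosh(a^2)\le a^4/2$. Conditioning on $|Z_I|$ and applying (T), we can couple $s_IG_I+j^2Z_I$ with a copy of $s_IG_I$ with mean square error at most
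$$j^8\,\mathbb EZ^4/s_I^2\le Cj^82^{-j}.$$
Do this independently for each $I$. Since the supports are disjoint, the mean error in $\|\cdot\|_w$ is at most $Cj^42^{-j/2}$. Together with (14), this proves (13), and hence (12). ∎

### 5.3 Proofs of Theorem 1 and Corollary 1

We first recover one increment from the marginals. Polynomial approximation is a standard way to pass from moments to Wasserstein distances; see [14]. Here we need the main error to be proportional to the mean of the increment, so that it can be summed over cells.

**Lemma 3.** *Let $X,Y,S$ be independent, nonnegative and integrable, with $\mathbb ES\le1$. Put $\varepsilon'=W(S+X,S+Y)$. For every power of two $n\ge1$,*
$$\|(F_X-F_Y)*K_{1/n}\|_1\le C\Big(\frac{\mathbb EX+\mathbb EY}n+e^{-n}+e^{C_0n}\varepsilon'\Big),$$
*where $C_0$ is an absolute constant.*

*Proof.* The left-hand side is the supremum of $\mathbb E(f*K_{1/n})(X)-\mathbb E(f*K_{1/n})(Y)$ over 1-Lipschitz $f$. Decompose
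$$f*K_{1/n}=f*K_4+\sum_{\lambda\in\{1/2,1,2,4,\dots,n\}}f_\lambda,\qquad f_\lambda=f*(K_{1/\lambda}-K_{2/\lambda}).$$

Consider the operator $\mathcal Ah(x)=\mathbb Eh(x+S)$ on the Banach space of bounded functions with spectrum in $[-\frac12,\frac12]$. By (B), $\|h-\mathcal Ah\|_\infty\le\|h\|_\infty/2$, so $\mathcal A$ has an inverse of norm at most $2$. Applying the inverse to $(f*K_4)'$ and integrating, we get $f*K_4=\mathbb Eg(\cdot+S)$ for a $C$-Lipschitz function $g$. This term contributes at most $C\varepsilon'$.

The function $f_\lambda$ is bounded by $C/\lambda$ and has spectrum in $[-2\lambda,2\lambda]$. Put
$$\psi(x)=f_\lambda\big(-(n/\lambda)\log x\big).$$
By (B), $\psi$ is analytic on $\{|x-1|<1\}$ and bounded there by $(C/\lambda)e^{\pi n}$. Its Taylor polynomial $P$ of degree $7n$ at $1$ therefore satisfies
$$|\psi-P|\le(C/\lambda)e^{-n}\ \text{ on }[\tfrac12,1],\qquad|P|\le(C/\lambda)e^{4n}\ \text{ on }[0,1].$$

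Let $Q(x)=\mathbb P(\mathrm{Bin}(250n,x)\ge150n)$. By Hoeffding's inequality, $Q\le e^{-5n}$ on $[0,\frac12]$ and $1-Q\le e^{-5n}$ on $[0.7,1]$. Since $|\psi|\le C/\lambda$ on $(0,1]$ and $e^{-1/3}>0.7$, it follows that for all $s\ge0$,
$$\big|f_\lambda(s)-(PQ)(e^{-\lambda s/n})\big|\le\frac C\lambda\Big(e^{-n}+\mathbb 1_{\{s>n/(3\lambda)\}}\Big).$$
The sum of these errors over $\lambda$ is at most $C(e^{-n}+s/n)$.

The polynomial $PQ$ has degree at most $257n$, and the absolute values of its coefficients sum to at most $e^{Cn}$. Its monomials become functions $e^{-\theta s}$ with $0\le\theta\le257n$. By independence and Jensen's inequality,
$$|\mathbb Ee^{-\theta X}-\mathbb Ee^{-\theta Y}|\le\frac{\theta\varepsilon'}{\mathbb Ee^{-\theta S}}\le\theta e^\theta\varepsilon'.$$
Summing over the monomials and over $\lambda$ proves the lemma. ∎

*Proof of Theorem 1.* By scaling, take $m=1$, and put $\varepsilon=d_W(\tilde\mu_1,\tilde\mu_2)$. Let $n$ be a power of two. Cut $\mathbb R$ at the points where the cumulative function of $\mathbb E\tilde\mu_1+\mathbb E\tilde\mu_2$ first reaches the positive multiples of $1/n$ below its total mass. This gives an ordered partition into $N\le4n+1$ cells. Each cell is either a single point or an open interval of total mean mass at most $1/n$.

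Let $X_k,Y_k$ be the masses of the $k$th cell under $\tilde\mu_1,\tilde\mu_2$. Both sequences have independent terms. Any coupling of $\mathbf X$ and $\mathbf Y$ extends to a coupling of the random measures through their conditional laws. Therefore
$$D_W(\tilde\mu_1,\tilde\mu_2)\le D(\mathbf X,\mathbf Y)+1/n.\tag{15}$$

The partial sums $S_k,T_k$ are masses of closed half-lines, or monotone limits of such masses. Thus $W(S_k,T_k)\le\varepsilon$ for all $k$. With all summands independent,
$$W(S_{k-1}+X_k,\ S_{k-1}+Y_k)\le W(S_k,T_k)+W(T_{k-1},S_{k-1})\le2\varepsilon.$$
Apply Lemma 3 to each cell, and Theorem 2 with $\sigma=1/n$. Since $\sum_k(\mathbb EX_k+\mathbb EY_k)\le2$, (15) gives
$$D_W(\tilde\mu_1,\tilde\mu_2)\le C\big(n^{-1}+ne^{-n}+ne^{C_0n}\varepsilon\big).$$

If $\varepsilon=0$, let $n\to\infty$. If $0<\varepsilon\le e^{-(C_0+1)}$, take the largest power of two with $e^{(C_0+1)n}\varepsilon\le1$. For larger $\varepsilon$, use $D_W\le2$. The assertion about $\mathcal W_{\rm BL}$ follows from (1). ∎

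*Proof of Corollary 1.* Use the same partitions. For a cell $A$, put $U_{i,A}=\int_AU_{i,y}\,\alpha(dy)$. Its masses $X,Y$ have characteristic functions $e^{\psi_1},e^{\psi_2}$, where $\psi_j(\xi)=i\xi\hat U_{j,A}(\xi)$. In the identity
$$e^{\psi_1}-e^{\psi_2}=(\psi_1-\psi_2)\int_0^1e^{\theta\psi_1+(1-\theta)\psi_2}\,d\theta,\tag{16}$$
the integral is a characteristic function. Hence $F_Y-F_X$ is the convolution of $U_{1,A}-U_{2,A}$ with a probability measure, and
$$\|(F_X-F_Y)*\gamma_\sigma\|_1\le\int_A\|(U_{1,y}-U_{2,y})*\gamma_\sigma\|_1\,\alpha(dy).$$
Sum over the cells, apply Remark 1 and (15), and let $n\to\infty$. ∎

### 5.4 Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* As in lower bounds for deconvolution, we hide an oscillation behind a smooth law. Let $n\ge2$ be an integer, and let $g_n$ be the gamma density with shape $n$ and rate $1$, so that $\hat g_n(\xi)=(1-i\xi)^{-n}$. Let $\tilde\mu_\pm$ be the sum of two independent CRMs:

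- a gamma CRM with rate $1$, whose base measure is $n$ times the uniform law on $[0,\frac13]$;
- a compound Poisson CRM with locations uniform on $[\frac23,1]$ and jump intensity $g_n(s)(1\pm\cos2s)\,ds$.

The expected total masses are at most $3n$.

Put $f(s)=2g_n(s)\cos2s$. Then $|\hat f(0)|\le2\cdot5^{-n/2}$. The identity
$$(1+(y-1)^2)(1+(y+1)^2)=y^4+4$$
and Fourier inversion give
$$\|g_n*f\|_\infty\le C\int(y^4+4)^{-n/2}\,dy\le C2^{-n}.$$
Also $|g_n*f|\le2g_{2n}$. Splitting the integral at $s=2^{n/3}$ and using the second moment of $g_{2n}$, we get
$$\int_0^\infty s\,|g_n*f|(s)\,ds\le Cn^22^{-n/3}.$$

For $x\le\frac23$, the laws of $\tilde\mu_\pm((-\infty,x])$ coincide. For larger $x$, (16) shows that their difference is
$$\theta\,\big(g_n*f-\hat f(0)g_n\big)*P$$
for some $\theta\in[0,1]$ and some probability measure $P$. The function in parentheses has integral zero. Testing against 1-Lipschitz functions therefore gives
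$$d_W(\tilde\mu_+,\tilde\mu_-)\le\int_0^\infty s\,|g_n*f|(s)\,ds+n|\hat f(0)|\le Cn^22^{-n/3}.$$

On the other hand, the variables $X_\pm=\tilde\mu_\pm((\frac12,1])$ satisfy
$$\mathbb Ee^{2iX_\pm}=\exp\int(e^{2is}-1)g_n(s)(1\pm\cos2s)\,ds\longrightarrow e^{-1\pm1/2}\qquad(n\to\infty).$$
Testing with $\frac12\cos2x$ shows that $W(X_+,X_-)\ge c$ for all large $n$.

Since $X_\pm$ is a difference of two values of the cumulative process, $D_W\ge W(X_+,X_-)/2$. Since $X_\pm/3$ is the integral of $\min\{(x-\frac13)_+,\frac13\}$ against $\tilde\mu_\pm$, also $\mathcal W_{\rm BL}\ge W(X_+,X_-)/3$. Finally, divide both measures by $3n$ and take $n=\lceil C\log(2+1/\varepsilon)\rceil$ with $C$ large. ∎

*Proof of Proposition 1.* Let $s_1\ge s_2\ge\dots$ be the jump sizes of $\tilde\mu$, padded with zeros if there are finitely many. Given the sizes, the locations $y_1,y_2,\dots$ are independent with law $\alpha/\alpha(\mathbb R)$, whose distribution function $F$ is continuous. The event $E=\{s_1>s_2>s_3\}$ has positive probability by the assumption on $\rho$. Put
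$$k(y,y')=\sin2\pi\big(F(y)-F(y')\big),\qquad h=\mathbb 1_E\,k(y_1,y_2).$$

The kernel $k$ is antisymmetric and integrates to zero in each variable. For any Borel set $A$, its integral over $A\times A$ vanishes by antisymmetry. Its integrals over $A\times A^c$, $A^c\times A$ and $A^c\times A^c$ then vanish as well. Hence
$$\mathbb E\big[h\ \big|\ (s_i)_{i\ge1},\,(\mathbb 1_A(y_i))_{i\ge1}\big]=0.$$

Let the law of $\tilde\mu'$ have density $1+h$ with respect to the law of $\tilde\mu$. By the last display, the joint law of the masses of $A$ and $\mathbb R$ is unchanged. Since $h\ne0$ with positive probability, the two laws differ. For a gamma CRM, $h$ is a function of the normalized measure, so the normalized laws differ too. The beta marginals identify $\alpha$, so the normalization of $\tilde\mu'$ is not a Dirichlet process with any other parameter either. ∎

## References

1. Aizenman, M., Germinet, F., Klein, A., Warzel, S.: On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. Probab. Theory Relat. Fields **143**, 219–238 (2009)
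2. Boas, R. P.: Entire Functions. Academic Press (1954)
3. Bobkov, S. G.: Entropic approach to E. Rio's central limit theorem for $W_2$ transport distance. Statist. Probab. Lett. **83**, 1644–1648 (2013)
4. Carroll, R. J., Hall, P.: Optimal rates of convergence for deconvolving a density. J. Amer. Statist. Assoc. **83**, 1184–1186 (1988)
5. Catalano, M., Lavenant, H.: Merging rate of opinions via optimal transport on random measures. arXiv:2305.06116
6. Catalano, M., Lijoi, A., Prünster, I.: Bayesian model comparison based on Wasserstein distances. In: Smart Statistics for Smart Applications, Book of Short Papers SIS2019. Pearson (2019)
7. Catalano, M., Lijoi, A., Prünster, I.: Approximation of Bayesian models for time-to-event data. Electron. J. Statist. **14**, 3366–3395 (2020)
8. Catalano, M., Lijoi, A., Prünster, I.: Measuring dependence in the Wasserstein distance for Bayesian nonparametric models. Ann. Statist. **49**, 2916–2947 (2021)
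9. Dykstra, R. L., Laud, P.: A Bayesian nonparametric approach to reliability. Ann. Statist. **9**, 356–367 (1981)
10. Esseen, C.-G.: On mean central limit theorems. Kungl. Tekn. Högsk. Handl. Stockholm **121** (1958)
11. González Cázares, J., Kramer-Bang, D., Mijatović, A.: Asymptotically optimal Wasserstein couplings for the small-time stable domain of attraction. arXiv:2411.03609
12. Kingman, J. F. C.: Completely random measures. Pacific J. Math. **21**, 59–78 (1967)
13. Komlós, J., Major, P., Tusnády, G.: An approximation of partial sums of independent RV's, and the sample DF. I. Z. Wahrsch. Verw. Gebiete **32**, 111–131 (1975)
14. Kong, W., Valiant, G.: Spectrum estimation from samples. Ann. Statist. **45**, 2218–2247 (2017)
15. Lasry, J.-M., Lions, P.-L.: A remark on regularization in Hilbert spaces. Israel J. Math. **55**, 257–266 (1986)
16. Lim, T. S., Ooi, R. S.: Optimal couplings of Lévy processes in the class of immersion couplings. arXiv:2606.24290
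17. Mariucci, E., Reiß, M.: Wasserstein and total variation distance between marginals of Lévy processes. Electron. J. Statist. **12**, 2482–2514 (2018)
18. Moran, P. A. P.: A non-Markovian quasi-Poisson process. Studia Sci. Math. Hungar. **2**, 425–429 (1967)
19. Regazzini, E., Lijoi, A., Prünster, I.: Distributional results for means of normalized random measures with independent increments. Ann. Statist. **31**, 560–585 (2003)
20. Rényi, A.: Remarks on the Poisson process. Studia Sci. Math. Hungar. **2**, 119–123 (1967)
21. Rio, E.: Upper bounds for minimal distances in the central limit theorem. Ann. Inst. H. Poincaré Probab. Statist. **45**, 802–817 (2009)
22. Sakhanenko, A. I.: Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed (in Russian). Trudy Inst. Mat. SO AN SSSR **3**, 4–49 (1984)
23. Talagrand, M.: Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. **6**, 587–600 (1996)
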